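\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\str}{\mathop{\rm str}\nolimits}
\newcommand{\rk}{\mathop{\rm rk}\nolimits}
\newcommand{\Sf}{S^{\rm fl}}

\begin{document}

\title{Scattering-Matrix Correlation Functions of All Orders for Orthogonal Random-Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We calculate the correlation functions of any number of $S$-matrix elements for chaotic scattering with orthogonal symmetry. The $N\times N$ Hamiltonian is Gaussian, or has a one-cut regular polynomial potential. We take $N\to\infty$ in the bulk of the spectrum, with a fixed number of channels, fixed transmission coefficients $0<T_c<1$, and arbitrary energies on the scale of the mean level spacing. The average of $P$ fluctuating elements times $Q$ complex conjugate ones is a sum of $\min(P,Q)$ absolutely convergent ordinary integrals, of dimensions $3,6,9,\dots$, whose integrands are explicit convergent series. For $P=Q=1$ this is the formula of Verbaarschot, Weidenm\"uller and Zirnbauer. For $P,Q\le2$ the series reduce to derivatives of the confluent hypergeometric function of matrix argument, and we obtain the exact cross-section autocorrelation function. The proof uses zonal polynomials in place of supersymmetry.
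\end{abstract}

\maketitle

The cross section of a compound-nucleus reaction, the power transmitted through a chaotic microwave cavity, and the conductance of a quantum dot all fluctuate with energy. The statistical theory of these fluctuations couples a large random Hamiltonian $H$ to $M$ open channels. Its input consists of the mean level spacing and the transmission coefficients $T_c$. Its predictions are the correlation functions of the scattering matrix $S(E)$. Using supersymmetry, Hackenbroich and Weidenm\"uller \cite{HW} showed that these functions, of whatever order, remain the same when the Gaussian weight is replaced by $\exp(-N\tr V(H))$. Their argument identifies each function with an integral over a supermanifold, but does not evaluate that integral. It thus leaves us with a family of universal functions of which few are known. This is true in particular for orthogonal symmetry, the case of nuclei and of most microwave experiments.

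For that symmetry, Verbaarschot, Weidenm\"uller and Zirnbauer \cite{VWZ} found the two-point function as a threefold integral. Davis and Boos\'e \cite{DB} obtained three- and four-point functions in which all factors $S$ share one energy and all factors $S^*$ share another. The distribution of a single element at one energy is known \cite{FSS,Kumar}, as is its approach to a Gaussian for strongly overlapping resonances \cite{KG}. In that regime all correlation functions are known asymptotically \cite{AWM,PW}, and there are expansions in $1/M$ \cite{Novaes}; see Ref.~\cite{FS} for a recent review. These results do not give the quantity at the center of most data analyses, the cross-section correlation $\langle|S_{ab}(E)|^2|S_{ab}(E')|^2\rangle$. Dietz, Harney, Richter, Sch\"afer and Weidenm\"uller \cite{Dietz} judged that analytical results for it ``cannot be expected in the foreseeable future,'' and approximations have been used instead \cite{Dietz,EDR}.

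Here we calculate all $S$-matrix correlation functions of the orthogonal ensemble. The channels may be inequivalent, every factor may carry its own energy, and the resonances may overlap to any degree. The number of integrations does not depend on $M$. The method is to expand a product of $S$-matrix elements in irreducible polynomials of a unitary symmetric matrix. A rank attached to each Young diagram separates the terms of the answer, and an exact identity, Eq.~(\ref{shift}) below, allows all energies and channel indices to be carried by two matrix sources. Several ideas come from other work. Sums over Young diagrams were turned into integrals of the present type for the two-point functions of the Calogero--Sutherland model \cite{Ha}. Our weights on diagrams are degenerate $z$-measures \cite{BO}, and our channel factor is the known large-$N$ limit of a normalized zonal polynomial \cite{OO2}. The preliminary reduction to a circular ensemble follows the lines of Refs.~\cite{BFB,AW}.

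We begin with the model. Let $H$ be a real symmetric $N\times N$ random matrix with eigenvalues ${\cal E}_n$ and an orthogonally invariant law. Fix an energy $E_0$ and a number $m_0$ with $\rho_0=-{\rm Im}\,m_0/\pi>0$. We assume:

(A) The points $\xi_n=2\pi N\rho_0({\cal E}_n-E_0)$ converge in law to the bulk point process of the Gaussian orthogonal ensemble with density $1/2\pi$.

(B) For every $\epsilon>0$,
\[
\lim_{\eta\to\infty}\limsup_{N\to\infty}{\rm Prob}\big(|N^{-1}\tr(E_0+i\eta/N-H)^{-1}-m_0|>\epsilon\big)=0 .
\]
Both properties hold for the weight $\exp(-N\tr V(H))$ when $V$ is a one-cut regular polynomial \cite{regular} and $E_0$ is an interior point of the spectrum. In that case (A) is proved in Ref.~\cite{Sh}, and Theorem~1.1 of Ref.~\cite{BMP} bounds the mean-square error in (B) by $O(\eta^{-2})$ as $N\to\infty$.

The channels $c=1,\dots,M$ are attached by a deterministic real $N\times M$ matrix $W$ with $\pi W^TW={\rm diag}(\gamma_c)$, where $M$ and the $\gamma_c>0$ are fixed. Put $v_c=i\gamma_cm_0$, write $(1-v_c)/(1+v_c)=r_ce^{i\phi_c}$ with $0\le r_c<1$, and let $T_c=1-r_c^2$. Letters such as $r,T,\phi$ without an index denote diagonal matrices. With the constant phases removed, the scattering matrix is
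\begin{equation}
S(E)=e^{-i\phi/2}\,\frac{1-iK}{1+iK}\,e^{-i\phi/2},\qquad
K=\pi W^T\Big(E_0+\frac{E}{2\pi N\rho_0}-H\Big)^{-1}W .
\end{equation}
In the variable $E$ the mean level spacing is $2\pi$. We allow ${\rm Im}\,E\ge0$, which includes uniform absorption. With $\Sf=S-r$ and $P,Q\ge1$, the object to be calculated is
\begin{equation}
C=\lim_{N\to\infty}\Big\langle\prod_{j=1}^P\Sf_{a_jb_j}(E_j)\prod_{k=1}^Q\Sf_{a'_kb'_k}(E'_k)^*\Big\rangle .
\label{defC}
\end{equation}

The answer has three ingredients. The first is a measure. For $s\ge1$ let $\Omega_s$ be the set $x_1\ge\dots\ge x_{2s}\ge0$, $1\ge y_1\ge\dots\ge y_s\ge0$, and put
\begin{equation}
d\nu_s=\frac1{4^s}\,
\frac{\prod_{i<i'}(x_i-x_{i'})\prod_{j<j'}(y_j-y_{j'})^4\prod_jy_j(1-y_j)}
{\prod_i\sqrt{x_i(1+x_i)}\;\prod_{i,j}(x_i+y_j)^2}\,dx\,dy,\qquad
{\cal W}=\prod_{c=1}^M\frac{\prod_j(1-T_cy_j)}{\prod_i\sqrt{1+T_cx_i}} .
\label{measure}
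\end{equation}
We write a point of $\Omega_s$ as $\mu=(x_1,\dots,x_{2s},-y_1,\dots,-y_s)$. Its first $2s$ entries have weight $\epsilon_j=1$ and its last $s$ entries have weight $\epsilon_j=-2$. We set $\str g(\mu)=\sum_j\epsilon_jg(\mu_j)$ and $\tau=\frac12\str\mu$.

The second ingredient is a rule of contraction. Let $Y$ be a symmetric matrix of indeterminates. A {\em string} is an entry $(Y^k)_{ab}$ with $k\ge1$; its two ends carry the channel labels $a$ and $b$. A {\em monomial} is a product of strings and of traces $\tr Y^k$, $k\ge1$. Put
\begin{equation}
d_a(\mu)=\frac{r_a\,\mu}{1+T_a\mu},\qquad o_a(\mu)=\frac{\sqrt{\mu(1+\mu)}}{1+T_a\mu}.
\end{equation}
For monomials $f,f'$ the number $\{f,f'\}_\mu$ is defined as follows. Replace each $\tr Y^k$ by $\str\mu^k$. Then sum over all pairings of the ends of the strings of $f$ and $f'$ in which paired ends carry the same label. A pairing joins the strings into closed loops, and contributes a product with one factor for each loop. That factor is $\str$ of the product, along the loop, of
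\begin{itemize}
\item $\mu^{k-1}$ for each string $(Y^k)_{ab}$,
\item $d_a(\mu)$ for each pair with label $a$ inside $f$ or inside $f'$,
\item $o_a(\mu)$ for each pair with label $a$ that joins $f$ to $f'$.
\end{itemize}
Every loop contains an even number of factors $o$, so the result is rational in $\mu$. We extend the bracket linearly in $f$ and antilinearly in $f'$.

The third ingredient is a form factor. Give the box in row $i$ and column $j$ of a Young diagram $\lambda$ the {\em content} $c(\square)=2(j-1)-(i-1)$. The {\em rank} $\rk\lambda$ is the number of boxes of content zero, so that $\rk\lambda\le s$ if and only if $\lambda_{2s+1}\le s$. Let $c_\lambda$ be the product of the nonzero contents. Let $h_\lambda$ be the product of the hook lengths of $2\lambda=(2\lambda_1,2\lambda_2,\dots)$. A monomial $f$ of degree $n$ is a contraction of $Y^{\otimes n}$. Permuting the $2n$ indices by $\sigma$ before contracting gives a monomial $\sigma f$ with the same ends. With $\chi^{2\lambda}$ the irreducible character of the symmetric group, define
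\begin{equation}
f_\lambda=\frac1{h_\lambda}\sum_{\sigma\in{\mathfrak S}_{2n}}\chi^{2\lambda}(\sigma)\,\sigma f
\quad(|\lambda|=n),\qquad
{\cal B}_sf=\sum_{\rk\lambda=s}\frac{f_\lambda}{c_\lambda},
\label{proj}
\end{equation}
and $f_\lambda=0$ for $|\lambda|\ne n$. The form factor is
\begin{equation}
F_s={\cal B}_s\prod_{j=1}^P\Big(\frac{Y}{1-iE_jY}\Big)_{a_jb_j},
\label{ff}
\end{equation}
where the product is expanded in powers of $Y$. It does not depend on $N$, $M$ or the $T_c$. We define $F'_s$ in the same way from the primed data.

{\em Theorem. Assume (A), (B) and $0<T_c<1$ for all $c$. For all $P,Q\ge1$, all channel labels, and all energies in the closed upper half-plane, the limit (\ref{defC}) exists and equals
\begin{equation}
C=(-1)^{P+Q}\prod_{j=1}^P\sqrt{T_{a_j}T_{b_j}}\prod_{k=1}^Q\sqrt{T_{a'_k}T_{b'_k}}\;
\sum_{s=1}^{\min(P,Q)}\int_{\Omega_s}{\cal W}\,\{F_s,F'_s\}_\mu\,d\nu_s .
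\label{main}
\end{equation}
The series $\{F_s,F'_s\}_\mu$ converges for all energies and all $\mu\in\Omega_s$, and the integrals converge absolutely.}

The proof also shows that $C$ exists and is continuous up to $T_c=1$, so perfectly coupled channels are obtained from Eq.~(\ref{main}) as a limit. The cross-section autocorrelation function is written out in Eqs.~(\ref{Phi})--(\ref{three}).

Convergence of the series is quickly settled. A diagram of rank $s$ and size $n$ is covered by $2s$ rows and $s$ columns. Each content therefore occurs at most $3s$ times, and $|c_\lambda|\ge(n-s)!/(6s)^n$. By the Cauchy--Schwarz inequality, the absolute values of the coefficients in $f_\lambda$ add up to at most $\chi^{2\lambda}(1)$. This is at most $(4s)^{2n}$, because a standard tableau of shape $2\lambda$ is fixed by assigning each entry to one of $2s$ rows or $2s$ columns. For bounded energies, the absolute values of the coefficients of degree $n$ in $F_s$ thus add up to at most ${\rm const}^n/n!$. The bracket of monomials of degrees $n,n'$ is at most ${\rm const}^{n+n'}$ on a small complex neighborhood of any bounded part of $\Omega_s$. The series converges absolutely and uniformly there.

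For the rest of the proof we need the zonal polynomials $Z_\lambda$. These are polynomials in the power sums $p_k$, normalized so that $p_1^{|\lambda|}$ has coefficient one. In $Z_\lambda(Y)$ we put $p_k=\tr Y^k$, and in $Z_\lambda(\mu)$ we put $p_k=\str\mu^k$. Write $[\theta]_\lambda=\prod_{\square\in\lambda}(\theta+c(\square))$. We use four published facts.

(i) Under $Y\to gYg^T$, the polynomials on symmetric $N\times N$ matrices split into irreducible spaces ${\cal P}_\lambda$ of highest weight $2\lambda$, one for each $\lambda$ with at most $N$ rows \cite{Mac}. By Schur--Weyl duality, $f_\lambda$ is the component of $f$ in ${\cal P}_\lambda$. For symmetric $B$, the polynomial $Z_\lambda(BY)$ lies in ${\cal P}_\lambda$. By the Littlewood--Richardson rule, ${\cal P}_\kappa$ occurs in ${\cal P}_\lambda{\cal P}_\rho$ only if $\kappa\supset\lambda$ and $\kappa_{i+j+1}\le\lambda_{i+1}+\rho_{j+1}$ for all $i,j\ge0$. In particular $\rk\lambda\le\rk\kappa\le\rk\lambda+\rk\rho$.

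(ii) The Cauchy identity \cite{Mac} reads $\sum_\lambda Z_\lambda(p)Z_\lambda(p')/h_\lambda=\exp\sum_k p_kp'_k/2k$. Two special cases are
\begin{equation}
e^{\tr Y/2}=\sum_\lambda\frac{Z_\lambda(Y)}{h_\lambda},\qquad
\det(1-Y)^{-\theta/2}=\sum_\lambda[\theta]_\lambda\frac{Z_\lambda(Y)}{h_\lambda}.
\label{cauchy}
\end{equation}

(iii) For $U$ in the circular orthogonal ensemble (COE), the spaces ${\cal P}_\kappa$ are mutually orthogonal, and for symmetric $B,B'$ one has \cite{FK}
\begin{equation}
\langle Z_\kappa(BU)\,Z_\kappa(B'U^*)\rangle=h_\kappa Z_\kappa(BB')/[N+1]_\kappa .
\label{hua}
\end{equation}

(iv) For an $N\times N$ matrix $\Delta$, the binomial formula \cite{OO1} states
\begin{equation}
\frac{Z_\kappa(1+\Delta)}{[N]_\kappa}=\sum_\rho\frac{Z^\sharp_\rho(\kappa)}{[N]_\rho}\,\frac{Z_\rho(\Delta)}{h_\rho}.
\label{binom}
\end{equation}
The shifted zonal polynomial $Z^\sharp_\rho(\kappa)$ does not depend on $N$ and vanishes unless $\rho\subset\kappa$. It is a polynomial in the sums $q_k(\kappa)=2k\sum_{\square\in\kappa}c(\square)^{k-1}$. When $q_k$ is given degree $k$, its part of highest degree is $Z_\rho$ with $p_k=q_k$.

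{\em The first step} replaces $H$ by a COE matrix. Let $\Pi$ be an $M\times N$ matrix with orthonormal rows. By orthogonal invariance, $\Pi(E_0+E/2\pi N\rho_0-H)^{-1}\Pi^T$ has the same law, as a function of $E$, as $2\pi\rho_0\Sigma^{-1/2}R_N(E)\Sigma^{-1/2}$, where
\[
R_N(E)=\sum_n\frac{g_ng_n^T}{E-\xi_n},\qquad\Sigma=\frac1N\sum_ng_ng_n^T\to1 .
\]
Here the $g_n\in{\mathbb R}^M$ are independent standard Gaussian vectors. Taking imaginary parts in (B) shows that $\sum_n(\xi_n^2+\eta^2)^{-1}\le1/\eta$, with a probability that tends to one as first $N$ and then $\eta$ grows. This sum bounds the variance of $R_N(i\eta)$ given the $\xi_n$, up to a constant. Hence $R_N(i\eta)\to m_0/2\pi\rho_0$ in the same double limit. The same bound, with a large $L$ in place of $\eta$, makes the terms with $|\xi_n|>L$ in $R_N(E)-R_N(i\eta)$ negligible. By (A), this difference converges in law to the corresponding sum over the limiting point process.

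Letting $\eta\to\infty$, we conclude that $1+2i[R_N(E)-m_0/2\pi\rho_0]$ converges in law to a random meromorphic matrix $\Gamma(E)$ that does not depend on the ensemble. The convergence holds jointly at finitely many points of the closed upper half-plane, also along convergent sequences of such points. The Hermitian part of $\Gamma$ is nonnegative there, and a given real point is almost surely not a pole. Thus $iK$ converges to $v+\sqrt{{\rm Re}\,v}\,(\Gamma-1)\sqrt{{\rm Re}\,v}$. The Woodbury identity turns this into
\begin{equation}
S\to r-\sqrt T\,X(1-rX)^{-1}\sqrt T,\qquad
X=u\,\frac{\Gamma-1}{\Gamma+1}\,u,\qquad u=e^{-i\phi/2}\frac{|1+v|}{1+v}.
\label{limitS}
\end{equation}
Since $S$ is a contraction, $C$ exists. It is continuous in the energies and in $r\in[0,1)^M$.

Now let $U$ be a COE matrix, and apply this to $H_U=i(U-1)/(U+1)$ with $E_0=0$ and $m_0=-i$. Property (A) is classical \cite{Mehta}. For $z=e^{iE/N}$ and $t=\tan(E/2N)$ we have
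\[
\frac{1+zU}{1-zU}=i\big[(1+t^2)(t-H_U)^{-1}-t\big].
\]
By (ii), $p_k$ has squared norm $2k$ in the scalar product for which the $Z_\kappa$ are orthogonal with squared norms $h_\kappa$. Since $Z_\kappa(1)=[N]_\kappa\le[N+1]_\kappa$, Eq.~(\ref{hua}) gives $\langle|\tr U^k|^2\rangle\le2k$. At $E=i\eta$ the normalized trace of the left side therefore has mean one and variance $O(\eta^{-2})$, which proves (B).

Split $U$ into blocks of sizes $M$ and $N-M$, and put $X_N=zU_{11}+z^2U_{12}(1-zU_{22})^{-1}U_{21}$. The upper left block of $(1+zU)/(1-zU)$ is $(1+X_N)/(1-X_N)$. Thus $X_N$ is a contraction for $|z|<1$, and it converges in law to $(\Gamma-1)/(\Gamma+1)$. Its law is invariant under $X_N\to uX_Nu$, so it also converges in law to $X$. Inserting $X_N$ into Eq.~(\ref{limitS}) gives a contraction $S$ with
\begin{equation}
\Sf_{ab}=-z\sqrt{\frac{T_aT_b}{r_ar_b}}\;\Big(\frac{\tilde U}{1-z\tilde U}\Big)_{ab},\qquad
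\tilde U=\hat r^{1/2}U\hat r^{1/2},\qquad \hat r={\rm diag}(r_1,\dots,r_M,1,\dots,1).
\label{coe}
\end{equation}
It suffices to calculate $C$ for this model.

{\em The second step} is an exact expansion at finite $N$. For a symmetric source matrix $J$ let $\partial_{ab}=(1+\delta_{ab})\partial/\partial J_{ab}$. All source derivatives are taken at $J=0$. Since $f(\partial)e^{\tr JY/2}=f(Y)$, Eq.~(\ref{cauchy}) gives $f(\partial)Z_\lambda(JY)=h_\lambda f_\lambda(Y)$ and
\begin{equation}
{\cal T}_\theta f:=f(\partial)\det(1-JY)^{-\theta/2}=\sum_\lambda[\theta]_\lambda f_\lambda .
\label{Tdef}
\end{equation}
The operator $e^{w\tr\partial/2}$ translates $J$ by $w$ times the unit matrix. One consequence is
\begin{equation}
f_\lambda(\partial)Z_\kappa((1+J)Y)=h_\kappa\,(e^{\tr Y/2}f_\lambda)_\kappa ,
\label{contain}
\end{equation}
which by (i) vanishes unless $\lambda\subset\kappa$. For another, put $Y_w=Y(1-wY)^{-1}$. From $1-(J+w)Y=(1-JY_w)(1-wY)$ we get the identity of formal power series
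\[
{\cal T}_\theta\big(e^{w\tr Y/2}\,{\cal T}_\theta^{-1}f\big)=\det(1-wY)^{-\theta/2}f(Y_w).
\]
Take the component $\kappa$ and let $\theta\to0$. Only diagrams $\lambda\subset\kappa$ contribute on the left. For these, $[\theta]_\kappa/[\theta]_\lambda$ tends to $c_\kappa/c_\lambda$ if the ranks agree, and to zero otherwise. Hence
\begin{equation}
[f(Y_w)]_\kappa=c_\kappa\,\big(e^{w\tr Y/2}\,{\cal B}_sf\big)_\kappa,\qquad s=\rk\kappa .
\label{shift}
\end{equation}

Only finitely many ranks occur. Differentiating Eq.~(\ref{cauchy}) at $\theta=0$ gives
\begin{equation}
-\tfrac12\ln\det(1-Y)=\sum_{\rk\lambda=1}c_\lambda Z_\lambda(Y)/h_\lambda .
\label{log}
\end{equation}
On replacing $Y$ by $(1+J)Y$ and applying $\partial_{ab}$, we see that a string has only components of rank one. By (i), a product of $P$ strings has only components of ranks $1,\dots,P$.

Let $f$ be a product of $P$ strings, of total degree $n$, and put $\hat f(U)=N^{P-n}f(U(1-U)^{-1})$. Define $\hat f'$ likewise from a product of $Q$ strings of degree $n'$. We use Eq.~(\ref{shift}) with $w=1$, then Eqs.~(\ref{contain}), (\ref{hua}) and (\ref{binom}). For $\kappa$ of rank $s$ with at most $N$ rows, the result is
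\begin{equation}
\big\langle\hat f_\kappa(\tilde U)\,\hat f'_\kappa(\tilde U)^*\big\rangle
=\frac{c_\kappa^2}{h_\kappa}\,\frac{[N]_\kappa}{[N+1]_\kappa}
\sum_\rho\frac{Z^\sharp_\rho(\kappa)}{[N]_\rho}\,\frac{{\cal D}Z_\rho(\Delta)}{h_\rho},
\label{exact}
\end{equation}
where, with a second source $J'$,
\begin{equation}
\Delta=(1+J)\hat r(1+J')\hat r-1,\qquad
{\cal D}=N^{P+Q-n-n'}\,({\cal B}_sf)(\partial)\,({\cal B}_sf')(\partial').
\label{Ddef}
\end{equation}
In each term of Eq.~(\ref{exact}), the dependence on $\kappa$ is separated from the dependence on the sources and channels. We treat the two in turn.

{\em The third step} converts the sum over $\kappa$ into an integral. For $\kappa$ of rank $s$, with column lengths $\kappa'_j$, put
\[
n_i=\max(2\kappa_i-i,0)\quad(i\le2s),\qquad l_j=\kappa'_j-2j+1\quad(j\le s).
\]
These numbers determine $\kappa$, and $n_i$ has the parity of $i$. Let $\mu_\kappa\in\Omega_s$ be the point with $x_i=n_i/N$ and $y_j=l_j/N$. We claim that for $\rk\rho\ge s$ and every continuous function $\varphi$ of compact support on $\Omega_s$,
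\begin{equation}
\sum_{\rk\kappa=s,\ \kappa'_1\le N}\varphi(\mu_\kappa)\,\frac{c_\kappa^2}{h_\kappa}\,\frac{[N]_\kappa}{[N+1]_\kappa}\,\frac{Z^\sharp_\rho(\kappa)}{[N]_\rho}
\;\longrightarrow\;\int_{\Omega_s}\varphi\,Z_\rho(\mu)\,d\nu_s .
\label{riemann}
\end{equation}

The positive contents in row $i$ are $n_i-1,n_i-3,\dots$, and the negative contents in column $j$ are $-1,\dots,-l_j$. There are no other nonzero contents. The Frobenius coordinates of $2\kappa$ are $(n_1,\dots,n_{2s}\,|\,l_1,l_1-1,\dots,l_s,l_s-1)$. If $l_s=0$, then $n_{2s}=0$ and the last pair is omitted. The hook formula in Frobenius coordinates therefore gives
\begin{equation}
\frac{c_\kappa^2}{h_\kappa}=\prod_i\frac{(n_i-1)!!}{n_i!!}\;\prod_jl_j\;
\frac{\prod_{i<i'}(n_i-n_{i'})\prod_{j<j'}(l_j-l_{j'})^2[(l_j-l_{j'})^2-1]}{\prod_{i,j}(n_i+l_j)(n_i+l_j+1)},
\label{weight}
\end{equation}
where $l_s/(n_{2s}+l_s)$ is read as one if $l_s=0$.

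The ratio $(n-1)!!/n!!$ is asymptotic to $\sqrt{2/\pi n}$ for even $n$ and to $\sqrt{\pi/2n}$ for odd $n$. Each parity occurs $s$ times, so the constants cancel. The list of contents also shows that, as $\mu_\kappa\to\mu$,
\[
1\ge\frac{[N]_\kappa}{[N+1]_\kappa}\to\frac{\prod_j(1-y_j)}{\prod_i\sqrt{1+x_i}},\qquad
\frac{q_k(\kappa)}{N^k}\to\str\mu^k,\qquad
\frac{Z^\sharp_\rho(\kappa)}{[N]_\rho}\to Z_\rho(\mu).
\]
Attach to $\kappa$ the cell $n_i+1\le Nx_i<n_i+3$, $l_j+1\le Ny_j<l_j+2$, of volume $4^sN^{-3s}$. These cells are disjoint, and they cover any interior point of $\Omega_s$ once $N$ is large. The left side of Eq.~(\ref{riemann}) is thus the integral of a step function that converges almost everywhere to the integrand on the right. The last limit above also shows that
\begin{equation}
Z_\rho(\mu)=0\quad\text{on }\Omega_s\text{ if }\rk\rho>s .
\label{Zvanish}
\end{equation}

To justify the passage to the limit we need a majorant. On the cell of $\kappa$, the weight (\ref{weight}) is at most a constant times $N^{-3s}\omega(x,y)$, where
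\[
\omega=\frac{\prod_{i<i'}(x_i+x_{i'})\prod_{j<j'}(y_j+y_{j'})^4\prod_jy_j}{\prod_i\sqrt{x_i}\;\prod_{i,j}(x_i+y_j)^2}.
\]
Remove from $\kappa$ the boxes $(i,j)$ with $i\ge2s-1$ and $j\ge s$. There are at most $1+n_{2s-1}+n_{2s}+l_s$ of them. The remaining diagram has rank $s-1$, so $Z^\sharp_\rho$ vanishes on it. For bounded $\mu_\kappa$, each removed box changes $q_k$ by $O(N^{k-1})$. Hence $Z^\sharp_\rho(\kappa)/[N]_\rho=O(\delta)$ on the cell, where $\delta$ is the sum of the two smallest $x_i$ and the smallest $y_j$.

The function $\delta\,\omega$ is integrable on bounded sets. To see this, fix an ordering of all $3s$ variables. Then $\delta\,\omega$ is comparable to a monomial. It is integrable if every nonempty initial segment of the ordering has positive total degree, counting the differentials. For a segment with $k$ variables $x$ and $l$ variables $y$, the degree of $\omega\,dx\,dy$ is
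\[
\tfrac12k(k-1)+2l(l-1)+l-\tfrac12k-2kl+k+l=\tfrac12(k-2l)^2 .
\]
This vanishes only for $k=2l$, and then $\delta$ adds one to the degree. Dominated convergence proves Eq.~(\ref{riemann}). We have also shown that $\delta$ is locally integrable with respect to $\nu_s$.

{\em The fourth step} evaluates the source derivatives. In Eq.~(\ref{Ddef}) we allow, in place of ${\cal B}_sf$ and ${\cal B}_sf'$, any real combinations $g,g'$ of monomials with the same degrees and ends as $f,f'$. Put
\[
I(\mu,r)={\cal W}\,\{g,g'\}_\mu\prod_{{\rm ends}\ a}\sqrt{r_a},
\]
with the product taken over the ends of $f$ and $f'$. Fix a derivative $\partial_r^\alpha$ with respect to $r_1,\dots,r_M$, and let $b_\rho(N)$ be the value of $\partial_r^\alpha{\cal D}Z_\rho(\Delta)/h_\rho$ at $r=1$. Since $\Delta=0$ at $J=J'=0$, $r=1$, this vanishes for $|\rho|>n+n'+|\alpha|$. We claim that the $b_\rho(N)$ have limits $b_\rho$, and that
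\begin{equation}
\sum_\rho b_\rho Z_\rho(\mu)=\partial_r^\alpha I(\mu,r)\big|_{r=1}.
\label{wick}
\end{equation}

Take first any number $L$ of positive variables $\mu_i$, each of weight one. By (ii),
\[
\sum_\rho Z_\rho(\mu)Z_\rho(\Delta)/h_\rho=\prod_i\det(1-\mu_i\Delta)^{-1/2}.
\]
Let $\hat J=J\oplus J'$. Let $\Lambda_i$ be the $2N\times2N$ matrix with zero diagonal blocks and with both off-diagonal blocks equal to $[\mu_i/(1+\mu_i)]^{1/2}\hat r$. Then
\[
\det(1-\mu_i\Delta)=(1+\mu_i)^N\det[1-(1+\hat J)\Lambda_i]
=\prod_c(1+T_c\mu_i)\,\det[1-\hat J\Lambda_i(1-\Lambda_i)^{-1}].
\]
The sum over $\rho$ is therefore ${\cal W}$ times the Wick average of $\exp\frac12\tr(J\psi\psi^T+J'\psi'\psi'^T)$. Here $\psi,\psi'$ are $N\times L$ matrices whose only nonzero contractions, read off from $\Lambda_i(1-\Lambda_i)^{-1}$, are
\[
\langle\psi_{ai}\psi_{ai}\rangle=\langle\psi'_{ai}\psi'_{ai}\rangle=r_ad_a(\mu_i),\qquad
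\langle\psi_{ai}\psi'_{ai}\rangle=r_ao_a(\mu_i).
\]
For $a>M$ we set $r_a=1$ and $T_a=0$. Wick's rule serves here as an algebraic identity, so the covariance need not be positive.

Applying ${\cal D}$ produces the average of $N^{P+Q-n-n'}g(\psi\psi^T)g'(\psi'\psi'^T)$. This is a fixed polynomial in the first $M$ rows of $\psi,\psi'$ and in the matrices $\psi^T\psi/N$ and $\psi'^T\psi'/N$. Different rows do not contract, and the last $N-M$ rows have identical contractions. The average is thus a polynomial in $1/N$ with coefficients analytic in $r$. Its constant term is found by replacing both matrices by ${\rm diag}(\mu_i)$. The remaining contractions are exactly those that define the bracket, so that we obtain $I$.

For large $L$ the finitely many $Z_\rho(\mu)$ involved are linearly independent. Hence the $b_\rho(N)$ converge, and Eq.~(\ref{wick}) holds. Both of its sides are polynomials in the power sums with coefficients independent of $L$. It therefore remains true for $p_k=\str\mu^k$, with $\mu$ in any of the sets $\Omega_s$.

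Suppose that $g$ has only components of rank at least $s'$. By Eq.~(\ref{binom}), $Z_\rho(\Delta)$ is a combination of the $Z_\kappa(1+\Delta)$ with $\kappa\subset\rho$. By Eq.~(\ref{contain}), $b_\rho(N)=0$ unless $\rk\rho\ge s'$. Combining this with Eqs.~(\ref{Zvanish}) and (\ref{wick}) and with analyticity in $r$, we find
\begin{equation}
\{g,g'\}_\mu=0\quad\text{on }\Omega_s\text{ if all components of }g\text{ have rank}>s .
\label{vanish}
\end{equation}
The same holds with $g$ and $g'$ exchanged. The face $\delta=0$ of $\Omega_s$ is a copy of $\Omega_{s-1}$, or the point $\mu=0$ if $s=1$. Thus $\{{\cal B}_sf,{\cal B}_sf'\}_\mu$ vanishes on that face. By Cauchy's estimate, on a bounded part of $\Omega_s$ it is at most a constant times $\delta$ times its maximum over a complex neighborhood. Under the integral $\int\varphi\,d\nu_s$ we may therefore differentiate in $r$ and sum the series (\ref{ff}).

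{\em The fifth step} passes from derivatives at $r=1$ to finite coupling, and then restores the energies. Fix $s$ and a continuous $\varphi\ge0$ of compact support. With $g={\cal B}_sf$ and $g'={\cal B}_sf'$, put
\[
\Psi_N(r)=\sum_{\rk\kappa=s}\varphi(\mu_\kappa)\big\langle\hat f_\kappa(\tilde U)\hat f'_\kappa(\tilde U)^*\big\rangle,\qquad
\Psi(r)=\int_{\Omega_s}\varphi\,I(\mu,r)\,d\nu_s .
\]
The function $\Psi$ is analytic near $(0,1]^M$. By Eqs.~(\ref{exact}), (\ref{riemann}) and (\ref{wick}), every derivative of $\Psi_N$ at $r=1$ converges to that of $\Psi$.

Split $\hat f_\kappa(U)$ according to the numbers $e_1,\dots,e_M$ of times that the indices $1,\dots,M$ occur in its factors $U_{ij}$. Different parts are orthogonal, because the COE is invariant under $U\to uUu$ for diagonal unitary $u$. Hence $\Psi_N(r)=\sum_e\pi_N(e)\prod_cr_c^{e_c}$, where $\pi_N(e)$ is a positive semidefinite Hermitian form in $(\hat f,\hat f')$. By polarization it suffices to treat the case where both arguments equal the same combination $\hat f+i^k\hat f'$. Then $\pi_N$ is a positive measure on ${\mathbb N}^M$, and its factorial moments converge to the derivatives of $\Psi$ at $r=1$.

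These measures are tight, and every limit point has those moments. By monotone convergence, the generating function of a limit point equals $\Psi$ when all $r_c$ are slightly above one. By analyticity it equals $\Psi$ on $(0,1]^M$. Thus
\begin{equation}
\Psi_N(r)\to\Psi(r)\qquad\text{for all }r\in(0,1]^M .
\label{finiteT}
\end{equation}

Now fix $r\in(0,1)^M$. Let ${\cal S}=\prod_jz_j^{-1}\Sf_{a_jb_j}$ be formed from Eq.~(\ref{coe}) at points $z_1,\dots,z_P$, and define ${\cal S}'$ likewise. Their components ${\cal S}_\kappa$ and ${\cal S}'_\kappa$, as series in $U$, have ranks at most $P$ and $Q$. By Schwarz's lemma, $|{\cal S}|\le2^P$ for $|z_j|<1$. Orthogonality and continuity give
\begin{equation}
\sum_\kappa\langle|{\cal S}_\kappa|^2\rangle\le4^P\qquad(|z_j|\le1).
\label{parseval}
\end{equation}
Let $\sigma_N$ be the measure on $\Omega_s$ that gives the mass $\langle{\cal S}_\kappa({\cal S}'_\kappa)^*\rangle$ to the point $\mu_\kappa$.

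Write $z_j=1+w_j/N$ and $z'_k=1+w'_k/N$. The component ${\cal S}_\kappa$ is a homogeneous polynomial of degree $|\kappa|-P$ in the $z_j$, and $|\kappa|=N\tau(\mu_\kappa)+s/2$. By Eq.~(\ref{parseval}), $\int\varphi\,d\sigma_N$ is therefore bounded uniformly in $N$ on bounded sets of the variables $w_j,w'^*_k$, in which it is entire. We have
\[
\frac{U}{1-z_jU}=\sum_{k\ge1}\Big(\frac{w_j}N\Big)^{k-1}\Big(\frac U{1-U}\Big)^k .
\]
Up to the constant factors in Eq.~(\ref{coe}), the Taylor coefficients of $\int\varphi\,d\sigma_N$ are thus the quantities $\Psi_N(r)$. By Eq.~(\ref{finiteT}) and Vitali's theorem, $\int\varphi\,d\sigma_N$ converges locally uniformly.

Take $z_j=e^{iE_j/N}$, so that $w_j\to iE_j$, and similarly for the primed variables. We have shown that $\sigma_N$ converges vaguely to the measure in the $s$th term of Eq.~(\ref{main}), prefactor included. By Eq.~(\ref{parseval}), its total variation is at most $2^{P+Q}$. This proves absolute convergence of the integrals.

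Adding $i\eta$, with $\eta>0$, to all energies multiplies $\sigma_N$ by $e^{-2\eta\tau}[1+O(1/N)]$. This factor vanishes at infinity in $\Omega_s$, so the total masses converge as well. Summing over $s$, we find that $C$ at the shifted energies is given by Eq.~(\ref{main}) with $e^{-2\eta\tau}$ inserted. We let $\eta\to0$, using continuity of $C$ and dominated convergence. This completes the proof of the theorem.

It remains to sum the form factors for $P\le2$ and to write out the cross-section correlations. We write $f\equiv g$ if $f-g$ has only components of rank greater than $s$. By Eq.~(\ref{vanish}), such a difference does not affect Eq.~(\ref{main}). Equation (\ref{shift}) with $w=iE_P$ shows that $F_s\equiv e^{iE_P\tr Y/2}F^0_s$, where $F^0_s$ is the form factor at the energies $E_j-E_P$. Inside the bracket the exponential becomes $e^{iE_P\tau}$. For $P=1$ we have $F^0_1=Y_{ab}$. Hence, for $P=Q=1$ and real energies,
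\begin{equation}
\{F_1,F'_1\}_\mu=e^{i(E-E')\tau}\big[\delta_{ab}\delta_{a'b'}\str d_a\,\str d_{a'}
+(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})\str(o_ao_b)\big].
\label{two}
\end{equation}
Inserted into Eq.~(\ref{main}), this is the formula of Ref.~\cite{VWZ}.

For $P=2$ we need two scalar functions of the power sums,
\begin{equation}
\Phi_1=\sum_{\rk\lambda=1}\Big(\sum_{\square\in\lambda,\ c(\square)\ne0}\frac1{c(\square)}\Big)\frac{Z_\lambda}{h_\lambda}
=\frac{2p_2-p_1^2}{16}+\cdots,\qquad
\Phi_2=\sum_{\rk\lambda=2}\frac{Z_\lambda}{h_\lambda}.
\label{Phi}
\end{equation}
Both come from the confluent hypergeometric function of matrix argument \cite{Herz},
\[
{}_1F_1(\theta'/2;\theta/2;Y/2)=\sum_\lambda\frac{[\theta']_\lambda}{[\theta]_\lambda}\frac{Z_\lambda(Y)}{h_\lambda}.
\]
In its expansion in powers of $\theta'$ and $\theta$, the coefficient of $\theta'\theta^0$ is $-\Phi_1$ and that of $\theta'^2\theta^{-2}$ is $\Phi_2$. Since $Z_\lambda/h_\lambda=(p_1^n)_\lambda/2^nn!$ for $|\lambda|=n$, our bound on $f_\lambda$ shows that both series converge at all the arguments used below, as do their derivatives.

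Put $w=i(E_1-E_2)$ and $\Theta(Y)=-\frac12\ln\det(1-wY)$. For a function $g$ of the eigenvalues, let $\nabla_{ab}g=\partial_{ab}\,g((1+J)Y)$ and $\nabla_{ab,cd}\,g=\partial_{ab}\partial_{cd}\,g((1+J)Y)$. By (i), these operations commute with ${\cal T}_\theta$. Let ${\cal K}_{cd}$ be the derivation with ${\cal K}_{cd}Y_{ab}=Y_{ac}Y_{bd}+Y_{ad}Y_{bc}$. Direct differentiation gives
\[
\nabla_{ab}\Theta=w\,(Y_w)_{ab},\qquad\nabla_{ab,cd}\,\Theta=w^2\,{\cal K}_{cd}(Y_w)_{ab}.
\]
For every $J$, the operators $\partial_{cd}$ and $\theta Y_{cd}+{\cal K}_{cd}$ act in the same way on $\det(1-JY)^{-\theta/2}$. By Eq.~(\ref{Tdef}), this means that ${\cal T}_\theta(Y_{cd}\,g)=(\theta Y_{cd}+{\cal K}_{cd}){\cal T}_\theta g$. We apply this with ${\cal T}_\theta g=(Y_w)_{ab}$ and obtain
\begin{equation}
{\cal T}_\theta^{-1}\big[(Y_w)_{ab}Y_{cd}\big]=-\theta^{-1}{\cal L}\,{\cal T}_\theta^{-1}\Theta,\qquad
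{\cal L}=w^{-2}(\nabla_{ab,cd}-wY_{cd}\nabla_{ab}).
\label{ward}
\end{equation}

On the left, the coefficient of $\theta^{-s}$ is $\equiv F^0_s$. On the right, Eq.~(\ref{log}) gives ${\cal T}_\theta^{-1}\Theta=\theta^{-1}\Phi_0(wY)-\Phi_1(wY)+O(\theta)$, where $\Phi_0=\sum_{\rk\lambda=1}Z_\lambda/h_\lambda$. The operator ${\cal L}$ does not lower ranks, and it annihilates both $1$ and $e^{w\tr Y/2}$. By Eq.~(\ref{cauchy}), $-{\cal L}\Phi_0(wY)\equiv{\cal L}\Phi_2(wY)$ for $s=2$. Therefore $F^0_s\equiv{\cal L}\Phi_s(wY)$ for $s=1,2$.

To evaluate this we use the chain rule, with
\[
\nabla_{ab}\,p_k=2k(Y^k)_{ab},\qquad
\nabla_{ab,cd}\,p_k=2k\sum_{m=1}^{k-1}\big[(Y^m)_{ac}(Y^{k-m})_{bd}+(Y^m)_{ad}(Y^{k-m})_{bc}\big].
\]
Inside a bracket we may write $(Y^k)_{ab}=\sum_j\mu_j^{k-1}Y^{[j]}_{ab}$, with $j=1,\dots,3s$. A loop then contributes only if all its strings carry the same mark $j$, in which case it is evaluated at $\mu_j$ with weight $\epsilon_j$. Put $\zeta_j=w\mu_j$ and $D(\zeta)=2\sum_kk\,\zeta^{k-1}\partial/\partial p_k$. The form factor of $\Sf_{ab}(E_1)\Sf_{cd}(E_2)$ becomes
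\begin{equation}
e^{iE_2\tau}\sum_{j,l}\Big[A_{jl}\,Y^{[j]}_{ab}Y^{[l]}_{cd}+B_{jl}\big(Y^{[j]}_{ac}Y^{[l]}_{bd}+Y^{[j]}_{ad}Y^{[l]}_{bc}\big)\Big],
\label{ff2}
\end{equation}
\begin{equation}
A_{jl}=D(\zeta_j)\,[D(\zeta_l)-1]\,\Phi_s,\qquad
B_{jl}=\frac{D(\zeta_j)-D(\zeta_l)}{\zeta_j-\zeta_l}\,\Phi_s .
\label{AB}
\end{equation}
The derivatives are taken at $p_k=\sum_j\epsilon_j\zeta_j^k$, and the difference quotient is read as a derivative when $\zeta_j=\zeta_l$. The case $w=0$ follows by continuity. Equations (\ref{main}) and (\ref{ff2}) give every correlation function with $P,Q\le2$.

For the cross section we take $E_1=E'_1=E$ real and $E_2=E'_2=0$. With the limit $N\to\infty$ understood,
\begin{equation}
\big\langle|\Sf_{ab}(E)|^2\,|\Sf_{ab}(0)|^2\big\rangle
=T_a^2T_b^2\sum_{s=1}^2\int_{\Omega_s}{\cal W}\,{\cal I}_{ab}\,d\nu_s .
\label{cross}
\end{equation}
Write $d_{aj}=d_a(\mu_j)$, $o_{aj}=o_a(\mu_j)$ and $G_{jl}=\frac12(A_{jl}+A_{lj})+B_{jl}$. For $a\ne b$, each of the two labels occurs on four ends, so there are nine pairings. With $L^a_j=G_{jj}d_{aj}+\sum_l\epsilon_lB_{jl}d_{al}$, they add up to
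\begin{align}
{\cal I}_{ab}={}&\Big|\sum_j\epsilon_jd_{bj}L^a_j\Big|^2
+2\sum_j\epsilon_j\big(o_{bj}^2|L^a_j|^2+o_{aj}^2|L^b_j|^2\big)\nonumber\\
&+2\sum_j\epsilon_j\,o_{aj}^2o_{bj}^2\big(|G_{jj}|^2+4\,{\rm Re}\,G_{jj}B_{jj}^*\big)\nonumber\\
&+\sum_{j,l}\epsilon_j\epsilon_l\big(2\,o_{aj}o_{bj}o_{al}o_{bl}|G_{jl}|^2+4\,o_{aj}^2o_{bl}^2|B_{jl}|^2\big).
\label{inel}
\end{align}
For $a=b$ put $R_{jl}=G_{jl}+B_{jl}$ and $L_j=2R_{jj}d_{aj}+\sum_l\epsilon_lR_{jl}d_{al}$. Of the 105 pairings, 9 contain no factor $o$, 72 contain two, and 24 contain four. They give
\begin{align}
{\cal I}_{aa}={}&\Big|\sum_j\epsilon_jd_{aj}L_j\Big|^2+8\sum_j\epsilon_jo_{aj}^2|L_j|^2\nonumber\\
&+16\sum_j\epsilon_jo_{aj}^4|R_{jj}|^2+8\sum_{j,l}\epsilon_j\epsilon_l\,o_{aj}^2o_{al}^2|R_{jl}|^2 .
\label{el}
\end{align}
Since $S_{aa}=r_a+\Sf_{aa}$, the elastic cross section also involves the two-point function (\ref{two}) and the three-point function
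\begin{equation}
\big\langle\Sf_{aa}(E)\,|\Sf_{aa}(0)|^2\big\rangle
=-T_a^3\int_{\Omega_1}{\cal W}\sum_j\epsilon_jL_j\big(d_{aj}\str d_a+4o_{aj}^2\big)\,d\nu_1 .
\label{three}
\end{equation}
Averages of factors $\Sf$ without any conjugate factor vanish, by Eq.~(\ref{coe}) and the invariance of the COE under a change of phase.

At $E=0$, Eq.~(\ref{Phi}) gives $A_{jl}=-\frac12$ and $B_{jl}=\frac12$ for $s=1$, while the term $s=2$ vanishes. Equations (\ref{inel}) and (\ref{el}) then reduce to the fourth moment of Davis and Boos\'e, as given in Eq.~(20) of Ref.~\cite{Dietz}. The smallest diagram of rank two is $(2,2,2)$. For $s=2$ the coefficients (\ref{AB}) are therefore $O(E^4)$, and the integrand of the sixfold integral is $O(E^8)$.

To summarize, we have evaluated the universal $S$-matrix correlation functions of Ref.~\cite{HW} for orthogonal symmetry, at every order and at arbitrary energies on the local scale. Under assumptions (A) and (B), for a fixed number of channels with $0<T_c<1$, each is a finite sum of ordinary integrals. The channels that are not observed enter only through the factor ${\cal W}$. In particular, the cross-section autocorrelation function is given exactly by threefold integrals and one sixfold integral. We have not treated the other symmetry classes or the dependence on external parameters.

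\begin{thebibliography}{99}
\bibitem{regular} We mean that $V$ has even degree and positive leading coefficient, that the limiting level density is supported on one interval, is positive inside it and vanishes like a square root at its ends, and that the effective potential attains its minimum only on that interval. Conditions (A1)--(A4) of Ref.~\cite{BMP} then hold.
\end{thebibliography}

\end{document}
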